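# HOW LARGE CAN POWELL'S RESTART CONSTANT BE IN THE PRP AND HS CONJUGATE GRADIENT METHODS?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Powell's test restarts a conjugate gradient (CG) method when $|g_k^Tg_{k+1}|>c\|g_{k+1}\|^2$. Kou, Zhang, Ai and Liu analysed the Polak-Ribière-Polyak (PRP) and Hestenes-Stiefel (HS) methods with this test for $c<1$. We determine how large $c$ can be, for objectives of four or more variables with a Lipschitz gradient and a bounded level set. If each step minimizes the objective on the search ray, then $\liminf\|g_k\|=0$ is guaranteed if and only if $c\le\sqrt2$. If each step goes to the first local minimizer, it is guaranteed if and only if $c\le1$. Our counterexamples are infinitely differentiable. Those for the second line search also satisfy the generalized improved Wolfe conditions for all parameter values, so no constant above 1 is admissible under these conditions.

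**Key words:** *CG method, Powell's restart strategy, exact line search, global convergence, counterexample*

**Mathematics Subject Classification:** *90C30, 65K05*

## 1 Introduction

We study the minimization of a function $f:\mathbb R^n\to\mathbb R$ from a starting point $x_1$, under the following hypothesis.

**Assumption 1.1.** (i) The level set $\{x:f(x)\le f(x_1)\}$ has finite diameter $D$.

(ii) $f$ is differentiable, and $\nabla f$ is Lipschitz continuous with constant $L$.

With $g_k=\nabla f(x_k)$ and $d_1=-g_1$, a CG method computes
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k. \tag{1.1}$$
The Fletcher-Reeves (FR), PRP [11, 12] and HS [6] parameters are
$$\beta_k^{FR}=\frac{\|g_{k+1}\|^2}{\|g_k\|^2},\qquad \beta_k^{PRP}=\frac{g_{k+1}^T(g_{k+1}-g_k)}{\|g_k\|^2},\qquad \beta_k^{HS}=\frac{g_{k+1}^T(g_{k+1}-g_k)}{d_k^T(g_{k+1}-g_k)}.$$
We say that a run *converges* if some $g_k$ vanishes or $\liminf\|g_k\|=0$.

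Powell [13] proposed to base restarts on the ratio
$$r_k=\frac{g_k^Tg_{k+1}}{\|g_{k+1}\|^2}.$$
The PRP\* and HS\* methods of Kou, Zhang, Ai and Liu [9] set $\beta_k=0$ if $|r_k|>c$ and use the classical formula otherwise. Their stepsizes satisfy the generalized improved Wolfe conditions
$$\begin{gathered}f(x_{k+1})\le f(x_k)+\min\{\epsilon|f(x_k)|,\ \delta\alpha_kg_k^Td_k+\eta_k\},\\ \sigma_1g_k^Td_k\le g_{k+1}^Td_k\le-\sigma_2g_k^Td_k,\end{gathered}\tag{1.2}$$
where $0<\delta<\sigma_1<1$, $\epsilon,\sigma_2>0$, and $\{\eta_k\}$ is positive and summable. They prove that HS\* converges, for bounded iterates, when
$$0<c<\min\{1,1/\sigma_2\}. \tag{1.3}$$
Their analysis of PRP\* also takes $c<1$.

The bound on $c$ keeps $\beta_k$ nonnegative. Gilbert and Nocedal [5] proved convergence for nonnegative parameters of PRP type, and also for parameters with $|\beta_k|\le\beta_k^{FR}$. Since $\beta_k^{PRP}=(1-r_k)\beta_k^{FR}$, neither theorem applies when $c>1$.

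Several negative results are known. Powell [14] showed that the unrestarted PRP method can cycle when the steps are first local minimizers. Dai et al. [2] showed that neither the sign condition nor the boundedness of the level set can be relaxed in the general theorem for PRP-type methods. Dai and Yuan [3] found a failure of the three-term Beale-Powell algorithm. Recently Diao [4] gave a planar example for HS and BFGS with arbitrary Wolfe constants and unbounded iterates. These results do not identify the values of $c$ for which PRP\* and HS\* converge.

This paper determines those values for the two usual exact line searches, under Assumption 1.1 and for $n\ge4$.

First, for minimization on the search ray, the critical constant is $\sqrt2$ (Theorems 4.2 and 4.4). Convergence thus persists in a range where $\beta_k$ may be negative at some iterations and exceed $2\beta_k^{FR}$ at others. The reason is that, in a nonconvergent run, $\beta_k/\beta_k^{FR}$ can be appreciably larger than 1 only immediately after a negative value. Two such consecutive factors have a product of modulus at most $(c-1)(c+1)$. A cycle of period six shows that the method can fail as soon as this number exceeds 1.

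Second, for the first local minimizer, the critical constant is 1. Sufficiency is due to [5], and we prove necessity (Theorem 5.3). It follows that, under (1.2), the range (1.3) can gain at most the endpoint $c=1$ (Corollary 5.4).

Section 2 collects properties of the line searches. Section 3 reduces the construction of counterexamples to finitely many inequalities. Sections 4 and 5 treat the two line searches in turn, and Section 6 concludes.

## 2 The Two Line Searches

We consider the following choices of stepsize.

- **(E)** $\alpha_k$ minimizes $f(x_k+\alpha d_k)$ over $\alpha\ge0$.
- **(F)** $\alpha_k$ is the smallest positive local minimizer of $f(x_k+\alpha d_k)$.

Both give $g_{k+1}^Td_k=0$ and $g_k^Td_k=-\|g_k\|^2$, so the PRP and HS parameters coincide. We let the two sides of Powell's test have different constants.

**Algorithm 2.1.** Given $a>0$ and $b>-1$, iterate (1.1) until the gradient vanishes. Take $\beta_k=\beta_k^{PRP}$ if $-a\le r_k\le1+b$, and $\beta_k=0$ otherwise.

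Powell's test is the case $a=c$, $b=c-1$, for which $(1+a)b=c^2-1$. Put
$$s_k=x_{k+1}-x_k,\qquad v_k=\frac{d_k}{\|g_k\|^2},\qquad e_k=\frac1{\|v_k\|},\qquad u_k=e_kv_k,\qquad \varphi_k=\frac{\beta_k}{\beta_k^{FR}}.$$
Then $\varphi_k\in\{0,1-r_k\}$, $g_k^Tu_k=-e_k$, $\alpha_k\|g_k\|^2=e_k\|s_k\|$, and
$$v_{k+1}=\varphi_kv_k-\frac{g_{k+1}}{\|g_{k+1}\|^2}. \tag{2.1}$$
The next lemma collects standard arguments from [5, 15]. Products of the factors $\varphi_k$ were used in [8].

**Lemma 2.2.** *Let Assumption 1.1 hold, and let a run of Algorithm 2.1 with (E) or (F) satisfy $\|g_k\|\ge\gamma>0$ for all $k$. Then $\sum e_k^2<\infty$, and*
$$|\varphi_k|\frac{e_{k+1}}{e_k}=1+O(e_{k+1}^2),\qquad |\varphi_k|\le\frac{L\|s_k\|}{\gamma}. \tag{2.2}$$
*In particular, $\varphi_k\ne0$ for large $k$. Moreover, for each fixed $m$ and all large $l$,*
$$\varphi_l,\dots,\varphi_{l+m-1}>0\quad\Longrightarrow\quad\sum_{k=l}^{l+m-1}\varphi_k\le\frac{2LD}{\gamma}. \tag{2.3}$$

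*Proof.* The derivative of $s\mapsto f(x_k+su_k)$ is at most $-e_k+Ls$. Either line search therefore decreases $f$ by at least $e_k^2/(2L)$, and $\sum e_k^2<\infty$.

The two terms on the right of (2.1) are orthogonal, so
$$\varphi_k^2e_{k+1}^2/e_k^2=1-e_{k+1}^2/\|g_{k+1}\|^2.$$
Also $|1-r_k|\le\|g_{k+1}-g_k\|/\|g_{k+1}\|$. This proves (2.2).

Multiplying (2.1) by $e_{k+1}$ gives $u_{k+1}=\operatorname{sign}(\varphi_k)u_k+o(1)$. Under the hypothesis of (2.3), we thus have $u_l^Tu_k\ge1/2$ for $l\le k<l+m$. Hence
$$\sum_{k=l}^{l+m-1}\|s_k\|\le2u_l^T(x_{l+m}-x_l)\le2D,$$
and (2.2) gives the conclusion. □

## 3 Cycles of the PRP Method

As in Powell's examples [14], our iterates approach finitely many points on a line. Related constructions for BFGS appear in [1, 10]. We specify only the limit, and obtain an actual run from the stable manifold theorem.

Let $t_i\in\mathbb R$ and $G_i\in\mathbb R^3\setminus\{0\}$, $i\in\mathbb Z$, have period $p$, with $t_0,\dots,t_{p-1}$ distinct. Define
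$$W_i=\frac{G_i}{\|G_i\|^2},\qquad \rho_i=G_i^TW_{i+1},\qquad \omega_0=1,\qquad \omega_{i+1}=\frac{\omega_i}{1-\rho_i}.$$
We call these data a *cycle* if $\rho_i\ne1$ and $\omega_i(t_{i+1}-t_i)>0$ for all $i$, and $0<\omega_p<1$. For a cycle, put
$$Z_i(t)=\sum_{j>i}\omega_j(t-t_j)W_j=\frac1{1-\omega_p}\sum_{j=i+1}^{i+p}\omega_j(t-t_j)W_j. \tag{3.1}$$
These affine functions satisfy
$$Z_{i+p}=\omega_pZ_i,\qquad Z_{i-1}(t)-Z_i(t)=\omega_i(t-t_i)W_i. \tag{3.2}$$
We also write
$$m_{ij}=G_j^TZ_i(t_j),\qquad M_j=m_{jj}=m_{j-1,j}.$$
Up to scaling, $Z_i$ will describe the $i$th search line, and $m_{ij}$ will be the objective value on that line at abscissa $t_j$.

We use the stable manifold theorem in the following form [7, Theorem 5.1]. Let $T$ be a smooth map, not necessarily invertible, defined near a fixed point $X\in\mathbb R^N$. Let $E^s$ be the invariant subspace of $DT(X)$ belonging to the eigenvalues of modulus less than 1. Then there is a $C^1$ manifold through $X$, with tangent space $E^s$ at $X$, whose points have forward orbits converging to $X$.

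**Lemma 3.1.** *Given a cycle, let $G:\mathbb R\to\mathbb R^3$ be $C^\infty$, put $h_i=G^TZ_i$, and suppose that*
$$G(t_i)=G_i,\qquad h_i'(t_{i+1})=0<h_i''(t_{i+1})\qquad\text{for all }i. \tag{3.3}$$
*For $F(t,z)=G(t)^Tz$ on $\mathbb R\times\mathbb R^3$, there are sequences $x_k,d_k$ satisfying (1.1), with $\beta_k=\beta_k^{PRP}$, $\alpha_k>0$ and $g_{k+1}^Td_k=0$, that have the following properties. For fixed $i$, as $k\to\infty$ with $k\equiv i\pmod p$:*

*(i) $x_k\to(t_i,0)$, $g_k\to(0,G_i)$ and $r_k\to\rho_i$;*

*(ii) the $k$th search line is the graph $z=\mu_k\tilde Z_k(t)$, where $0<\mu_k\to0$ and the affine functions $\tilde Z_k$ converge to $Z_i$.*

*In particular, the restriction of $F/\mu_k$ to this line converges to $h_i$ in $C^2$ on compact intervals. The initial condition $d_1=-g_1$ is not asserted.*

*Proof.* A *state* is a triple $(t,Z,w)$, where $t,w\in\mathbb R$ and $Z:\mathbb R\to\mathbb R^3$ is affine. For $w\ne0$ it represents
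$$x=(t,wZ(t)),\qquad v=(1/w,Z'),\qquad g=\nabla F(x)=\big(wG'(t)^TZ(t),\,G(t)\big),$$
and $d=\|g\|^2v$. The states $X_i=(t_i,Z_i/\omega_i,0)$ have period $p$.

For a state near $X_i$, condition (3.3) and the implicit function theorem give a critical point $t^+$ of $G^TZ$ near $t_{i+1}$, depending smoothly on $Z$. Let $g^+=\nabla F(t^+,wZ(t^+))$ and $r=g^Tg^+/\|g^+\|^2$. For $w\neq0$ we have $v^Tg^+=(G^TZ)'(t^+)=0$. The PRP update $v^+=(1-r)v-g^+/\|g^+\|^2$ produces the state $(t^+,Z^+,w^+)$ given by
$$w^+=\frac w\nu,\qquad Z^+(t^+)=\nu Z(t^+),\qquad (Z^+)'=(1-r)Z'-\frac{G(t^+)}{\|g^+\|^2},$$
where
$$\nu=1-r-w^2\,\frac{G'(t^+)^TZ(t^+)}{\|g^+\|^2}.$$
These formulae are smooth across $w=0$. At $X_i$ we have $\nu=\omega_i/\omega_{i+1}$, and (3.2) shows that $X_i$ is mapped to $X_{i+1}$.

Let $T$ be the composition of $p$ such steps near $X_0$. Then $T(X_0)=X_0$ and $dw\circ DT(X_0)=\omega_p\,dw$. Since $0<\omega_p<1$, the operator $DT(X_0)-\omega_pI$ is invertible on the invariant complement of $E^s$. Hence $dw$ vanishes on that complement, and cannot vanish on $E^s$.

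The stable manifold therefore contains a state with $w>0$. Along its orbit, $w_k\to0$, and $w_k$ has the sign of $\omega_i$ for $k\equiv i$. This is also the sign of $t_{i+1}-t_i$, so the stepsizes are positive after finitely many periods, which we discard. Taking $\mu_k=w_k/\omega_i$ gives (i) and (ii). □

**Remark 3.2.** The initial condition can be restored by changing the objective near one point. Fix a large $k$, and put $\hat v=(1-r_k)v_k$ and $\hat g=-\hat v/\|\hat v\|^2$. Choose $\hat x$ so that $x_{k+1}-\hat x$ is a positive multiple of $\hat v$.

Suppose that $\nabla f(\hat x)=\hat g$ and that the line search from $\hat x$ along $-\hat g$ returns $x_{k+1}$. Since $\hat g^Tg_{k+1}=0$, the first ratio is zero. By (2.1), the next normalized direction is
$$\hat v-g_{k+1}/\|g_{k+1}\|^2=v_{k+1}.$$
Thus the run started at $\hat x$ joins the sequence of Lemma 3.1 after one step.

## 4 On Minimization Along the Search Ray

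We first compare the iterates with two other points on the search rays.

**Lemma 4.1.** *Let Assumption 1.1 hold, and use Algorithm 2.1 with (E).*

*(i) If $k\ge2$ and $\varphi_{k-1}\ge0$, then $g_k^Tg_{k+1}\ge-\frac L2e_k\|s_k\|$.*

*(ii) If $\varphi_k<0$ and $\tau=\alpha_k/|\beta_k|$, then*
$$f(x_k)-f(x_{k+2})\ge\tau(1-L\tau/2)\|g_{k+1}\|^2.$$

*Proof.* (i) The point $x_{k+1}+\alpha_kg_k=x_k+\alpha_k\beta_{k-1}d_{k-1}$ lies on the ray searched at iteration $k-1$. Therefore
$$f(x_{k+1})\le f(x_k)\le f(x_{k+1}+\alpha_kg_k)\le f(x_{k+1})+\alpha_kg_k^Tg_{k+1}+\tfrac L2\alpha_k^2\|g_k\|^2.$$
Now use $\alpha_k\|g_k\|^2=e_k\|s_k\|$.

(ii) The point $x_{k+1}+\tau d_{k+1}=x_k-\tau g_{k+1}$ lies on the ray searched at iteration $k+1$. Therefore
$$f(x_{k+2})\le f(x_k)-\tau r_k\|g_{k+1}\|^2+\tfrac L2\tau^2\|g_{k+1}\|^2.$$
Finally, $r_k>1$ because $\varphi_k<0$. □

**Theorem 4.2.** *Let Assumption 1.1 hold, in any dimension. If $(1+a)b\le1$, every run of Algorithm 2.1 with (E) converges. In particular, PRP\* and HS\* with (E) converge for $0<c\le\sqrt2$.*

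*Proof.* Suppose that $\|g_k\|\ge\gamma>0$ for all $k$, so that Lemma 2.2 applies. We consider only indices $k\ge k_0$, with $k_0$ large. The letter $C$ denotes constants independent of the index. Put
$$\mathcal N=\{k:\varphi_k<0\},\qquad \mathcal S=\{k:0<\varphi_k\le1/2\}.$$

For $k\in\mathcal N$, the number $\tau$ of Lemma 4.1 satisfies, by (2.2),
$$\frac{\gamma e_k}L\le\tau\|g_{k+1}\|^2=\frac{e_k\|s_k\|}{|\varphi_k|}\le2De_{k+1}.$$
Thus $L\tau\le1$ for large $k$, and $f(x_k)-f(x_{k+2})\ge\gamma e_k/(2L)$. Since the values $f(x_k)$ decrease and are bounded below,
$$\sum_{k\in\mathcal N}e_k<\infty. \tag{4.1}$$

Fix an integer $m>4LD/\gamma$. By (2.3), every interval $[l,l+m)$ with $l\ge k_0$ contains some $k\in\mathcal N\cup\mathcal S$. Since all $|\varphi_j|\le1+a$, relation (2.2) gives $e_l\le Ce_k$. Each $k$ serves at most $m$ indices $l$, so (4.1) yields
$$\sum_{l=k_0}^Ne_l\le C+C\sum_{k\in\mathcal S,\ k_0\le k\le N}e_k. \tag{4.2}$$

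Write $[P]$ for 1 if $P$ holds and 0 otherwise, and define
$$U_k=-\log e_k+[k-1\in\mathcal N]\log(1+a).$$
By (2.2), $U_{k+1}-U_k=\Delta_k+O(e_{k+1}^2)$, where
$$\Delta_k=\log|\varphi_k|+\big([k\in\mathcal N]-[k-1\in\mathcal N]\big)\log(1+a).$$
There are four cases.

- If $k\in\mathcal N$, then $|\varphi_k|\le b$, so $\Delta_k\le\log((1+a)b)\le0$.
- If $k\in\mathcal S$, then $\Delta_k\le-\log2$.
- If $\varphi_k>1/2$ and $k-1\in\mathcal N$, then $\varphi_k\le1+a$ gives $\Delta_k\le0$.
- If $\varphi_k>1/2$ and $k-1\notin\mathcal N$, then Lemma 4.1(i) gives $\Delta_k\le LDe_k/(2\gamma^2)$.

Summing, and using (4.2) and $\sum e_k^2<\infty$, we obtain
$$U_{N+1}\le C+\sum_{k\in\mathcal S,\ k_0\le k\le N}(Ce_k-\log2).$$
Since $e_k\to0$, the right side is bounded above and the left side tends to infinity. This is a contradiction. □

The next cycle realizes the extreme factors $-b$ and $1+a$ in succession. Between such pairs it has a single factor close to 1.

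**Lemma 4.3.** *Let $a,b>0$ and $(1+a)b>1$. There are cycles of period 6, with $\rho_{i+3}=\rho_i$ and $(\rho_0,\rho_1,\rho_2)$ arbitrarily close to $(0,1+b,-a)$, such that*
$$m_{ij}>M_{i+1}\quad\text{whenever }\ \omega_i(t_j-t_i)\ge0\ \text{ and }\ j\not\equiv i+1\pmod6. \tag{4.3}$$

*Proof.* Put
$$\lambda=\frac1{(1+a)b}<1,\qquad \kappa=\frac\lambda{1-\lambda^2},\qquad K=(1+b)^2\Big(2+\frac ab\Big).$$
Take unit vectors $A_0,A_3\in\mathbb R^2$ with $A_0^TA_3=1/2$. For parameters $\xi_1,\xi_2$, define $A_1,A_2\in\mathbb R^2$ by
$$A_1^TA_0=\xi_1,\qquad A_1^TA_3=-K,\qquad A_2^TA_0=\xi_2,\qquad A_2^TA_3=-a.$$
Let $S$ be the orthogonal involution of $\mathbb R^3$ that exchanges $(A_0,0)$ with $(A_3,0)$ and reverses the third axis. For large $R$, set
$$G_0=(A_0,0),\qquad G_1=(A_1,(1+b)R),\qquad G_2=(A_2,R),\qquad G_{i+3}=SG_i,$$
$$t_0=0,\qquad t_1=1+R^{-1},\qquad t_2=t_1+R^{-4},\qquad t_{i+3}=1-t_i.$$
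Thus $t_5<t_4<t_0<t_3<t_1<t_2$. As $R\to\infty$ with $\xi_1,\xi_2$ bounded,
$$(\rho_0,\rho_1,\rho_2)\to(0,1+b,-a),\qquad(\omega_1,\omega_2,\omega_3)\to(1,-1/b,-\lambda).$$
Since $\omega_{i+3}=\omega_3\omega_i$, these data form a cycle.

By (3.1), $m_{i+3,j+3}=|\omega_3|m_{ij}$. It therefore suffices to prove (4.3) for $i=0,1,2$, that is,
$$\begin{gathered}\min\{M_0,m_{03},m_{02}\}>M_1,\qquad M_1>M_2,\\ \min\{M_2,m_{21},m_{20},m_{24},m_{25}\}>M_3.\end{gathered} \tag{4.4}$$

We now choose $\xi_1,\xi_2$. Every $G_i^TW_j$, and hence every $m_{ij}$, is a rational function of $(1/R,\xi_1,\xi_2)$ that is regular at $1/R=0$. At that value, only the terms with indices $4,5,6$ in the finite sum (3.1) contribute to $M_1,M_2,M_3$. Their weights are $\omega_4=-\lambda$, $\omega_5=\lambda/b$ and $\omega_6=\lambda^2$. This gives
$$M_1=\kappa\Big(\lambda\xi_1-\frac1b\Big),\qquad M_2=\kappa\Big(\lambda\xi_2-\frac1{b(1+b)}\Big),\qquad M_3=\frac{\kappa\lambda}2.$$
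These three numbers coincide at
$$\bar\xi_1=\frac12+(1+a),\qquad\bar\xi_2=\frac12+\frac{1+a}{1+b}.$$
By the implicit function theorem, for large $R$ we can choose $\xi_j=\bar\xi_j+o(1)$ so that
$$M_1-M_3=R^{-3},\qquad M_1-M_2=R^{-5}. \tag{4.5}$$
Then $M_1>M_2>M_3$. Next, (3.2) gives
$$\begin{aligned}
m_{03}-M_3&=\frac{\omega_1R^{-1}K}{\|G_1\|^2}-\frac{|\omega_2|(R^{-1}+R^{-4})a}{\|G_2\|^2}=(2+o(1))R^{-3},\\
m_{02}-M_2&=\omega_1R^{-4}G_2^TW_1=\frac{1+o(1)}{1+b}R^{-4},\\
M_1-m_{21}&=|\omega_2|R^{-4}\rho_1=O(R^{-4}).
\end{aligned}$$
Comparison with (4.5) shows that $m_{03}>M_1$, $m_{02}>M_1$ and $m_{21}>M_3$.

The remaining inequalities in (4.4) are strict in the limit. Indeed, $M_0=M_3/|\omega_3|\to\kappa/2>\kappa\lambda/2$. Also $m_{20}-M_0\to0$, because $G_0^TW_1$ and $G_0^TW_2$ tend to zero. Finally, for $j=1,2$, relation (3.2) gives $m_{2,3+j}=M_{3+j}+\lambda\bar\xi_j+o(1)$. Hence
$$m_{2,3+j}-M_3\to\lambda\bar\xi_j-(1-\lambda)\frac{\kappa\lambda}2=\lambda\Big(\bar\xi_j-\frac\lambda{2(1+\lambda)}\Big)>0.\qquad\square$$

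**Theorem 4.4.** *Let $n\ge4$ and $(1+a)b>1$. There are $f\in C^\infty(\mathbb R^n)$ and $x_1$, satisfying Assumption 1.1, for which Algorithm 2.1 with (E) never restarts and has $\inf_k\|g_k\|>0$. The minimizer on each search ray is unique. In particular, PRP\* and HS\* with (E) can fail for every $c>\sqrt2$.*

*Proof.* Apply Lemma 4.3 with slightly smaller $a$ and $b$, so that all $\rho_i$ lie in $(-a,1+b)$. The sequence $M_i$ is strictly decreasing and tends to zero. Hence $M_i>0$ and $Z_i(t_{i+1})\ne0$. We can therefore prescribe $G'(t_{i+1})$ and $G''(t_{i+1})$ so that (3.3) holds, and interpolate these data by a smooth $G$. Let $F$ and $x_k,d_k$ be given by Lemma 3.1.

Choose disjoint compact intervals $I_j$ centered at the six points $t_j$ and avoiding $1/2$. Take them so small that $h_i''>0$ on $I_{i+1}$, and $h_i>M_{i+1}$ on $I_j$ for all pairs in (4.3). Let $\chi:\mathbb R^4\to[0,1]$ be smooth, supported in $\bigcup_jI_j\times\{\|z\|\le1\}$, and equal to 1 near each $(t_j,0)$. Define
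$$f=\chi F+(1-\chi)(1+\|x\|^2). \tag{4.6}$$
This function has a Lipschitz gradient and bounded level sets, and it equals $F$ near all late iterates.

For large $k\equiv i$, the $k$th ray meets only those slabs $I_j\times\mathbb R^3$ for which $\omega_i(t_j-t_i)\ge0$. By Lemma 3.1(ii), $x_{k+1}$ is the unique minimizer of $F$ on the part of the ray inside these slabs. There $f\ge\min\{F,1\}$, and on the rest of the ray $f\ge1$. Since $f(x_{k+1})=F(x_{k+1})\to0$, the point $x_{k+1}$ is the unique minimizer of $f$ on the whole ray. Also $r_k\in(-a,1+b)$, so no restart occurs.

To start the run, apply Remark 3.2 with a large $k\equiv0$, taking for $\hat x$ the point of the $k$th ray with $t=1/2$. Change $f$ in a small ball about $\hat x$ outside the slabs, keeping $f\ge1$ there, so that $\nabla f(\hat x)=\hat g$. The preceding argument is unaffected. Since $1-r_k>0$, the ray from $\hat x$ along $-\hat g$ is part of the $k$th ray, so its unique minimizer is $x_{k+1}$.

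This proves the theorem for $n=4$. For $n>4$, add the sum of squares of the remaining variables and start them at zero. □

## 5 On First Local Minimizers and Wolfe Steps

The positive result for (F) is a special case of [5, Theorem 4.3]. We include its short proof.

**Proposition 5.1.** *Let Assumption 1.1 hold. If $b\le0$, every run of Algorithm 2.1 with (F) converges.*

*Proof.* Otherwise Lemma 2.2 applies, and $\varphi_k>0$ for large $k$. Fix $m>4LD/\gamma$. By (2.3) and the arithmetic-geometric mean inequality, $\varphi_l\cdots\varphi_{l+m-1}\le2^{-m}$ for large $l$. Then (2.2) gives $e_{l+m}>e_l$ for all large $l$, contradicting $e_k\to0$. □

Lemma 4.1(i) is not available under (F). The next cycle uses this freedom to offset one small negative factor by many factors greater than 1.

**Lemma 5.2.** *Let $a,b>0$. There are a cycle with all $\rho_i\in(-a,1+b)$ and a smooth $G$ satisfying (3.3), such that for all $i$:*

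*(i) $\omega_ih_i'<0$ on the segment from $t_i$ to $t_{i+1}$, except at $t_{i+1}$;*

*(ii) $M_i-M_{i+1}>\omega_i(t_{i+1}-t_i)$.*

*Proof.* **Step 1: target weights and values.** Choose $0<a'<\min\{a,1\}$, and an integer $q$ so large that
$$b':=2(1+a')^{2-q}<\min\{b,1/8\}.$$
The period will be $2q$. Define
$$\bar\omega_0=1,\qquad\bar\omega_i=(1+a')^{1-i}\quad(0<i<q),\qquad\bar\omega_{i+q}=-\bar\omega_i/2.$$
Then $\bar\omega_{q-1}=b'/2$ and $\bar\omega_{q-2}<1/8$. For small $\theta>0$, put
$$t_i=2i\theta\quad(0\le i\le q-2),\qquad t_{q-1}=1-\theta,\qquad t_{i+q}=1-t_i.$$

Let $H$ be continuous and piecewise linear on $[0,1]$, with $H(0)=1/2$ and $H(1)=1/4$. Give it slope $-1/2$ on $[0,\theta]$, slope $-2$ on $[\theta,t_{q-2}]$, constant slope on $[t_{q-2},1-\theta]$, and slope $-(1/4+b'/2)$ on $[1-\theta,1]$. The third slope tends to $-1/4$ as $\theta\to0$. We can thus fix $\theta$ so that $H$ is strictly decreasing and
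$$H(t_i)-H(t_{i+1})>\bar\omega_i(t_{i+1}-t_i)\qquad(0\le i<q). \tag{5.1}$$

**Step 2: the vectors $G_j$.** Take unit vectors $A_0,A_q\in\mathbb R^2$ with $A_0^TA_q=3/4$, and put
$$Y^+(t)=\tfrac23(1-t)A_q+\tfrac13tA_0,\qquad Y^-(t)=\tfrac16(1-t)A_q+\tfrac13tA_0.$$
Then
$$\det(Y^+,Y^-)=\tfrac16t(1-t)\det(A_q,A_0). \tag{5.2}$$
Let $y_j$ have period $q$, with $y_0=0$ and $y_j=(-1/a')^j$ for $0<j<q$. Put
$$\zeta_i(t)=\sum_{j>i,\ q\nmid j}\bar\omega_j(t-t_j)/y_j.$$
Joining the restrictions of $\zeta_i$ to the segments from $t_i$ to $t_{i+1}$ gives two continuous functions on $[0,1]$. We call them $\zeta^+$ (for $0\le i<q$) and $\zeta^-$ (for $q\le i<2q$).

For $q\nmid j$, use (5.2) to define $A_j\in\mathbb R^2$ by
$$\begin{aligned}A_j^TY^+(t_j)+y_j\zeta^+(t_j)&=H(t_j),\\ A_j^TY^-(t_j)+y_j\zeta^-(t_j)&=\tfrac12H(1-t_j).\end{aligned}\tag{5.3}$$
Direct substitution shows that (5.3) also holds for $j=0$ and $j=q$.

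At $t_{q-1}=1-\theta$ we have $\zeta^+=\zeta^-$ and $Y^+-Y^-=\theta A_q/2$. At $t_{2q-1}=\theta$ we have $\zeta^-=\zeta^+/4$ and $Y^--Y^+/4=\theta A_0/4$. Since $H(1-\theta)-H(\theta)/2=\theta(1+b')/2$, equations (5.3) imply
$$A_{q-1}^TA_q=A_{2q-1}^TA_0=1+b'.$$

Set $G_j=(A_j,Ry_j)$. As $R\to\infty$, the ratios in each half of the period tend to $0,-a',\dots,-a',1+b'$. Hence $\omega_i\to\bar\omega_i$, and for large $R$ we have a cycle with all ratios in $(-a,1+b)$.

Form $Z^\pm$ from the $Z_i$ as $\zeta^\pm$ were formed from the $\zeta_i$. By (3.1),
$$Z^\pm=\big(Y^\pm+o(1),\ (\zeta^\pm+o(1))/R\big),$$
where the errors and their piecewise derivatives tend to zero uniformly. Thus $G_j^TZ^\pm(t_j)$ tend to the two sides of (5.3). Fix $R$ large. Then (5.1) gives (ii), and as $t_j$ increases through the $2q$ knots,
$$G_j^TZ^+(t_j)\ \text{strictly decreases},\qquad G_j^TZ^-(t_j)\ \text{strictly increases}. \tag{5.4}$$
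All these values are positive, so $Z^\pm(t_j)\ne0$.

Moreover, $Z^+(t)$ and $Z^-(t)$ are linearly independent for $0<t<1$, if $R$ is large enough. To see this, consider the determinant of their first two components. It vanishes at $0$ and $1$, because $Z^-(0)=\omega_{2q}Z^+(0)$ and $Z^-(1)=Z^+(1)$. Its piecewise derivative converges uniformly to that of (5.2). Its quotient by $t(1-t)$ therefore converges uniformly to a nonzero constant.

**Step 3: the function $G$.** Write $P^\pm=G^TZ^\pm$. Property (i) asks that $P^+$ decrease and $P^-$ increase.

Near each knot $t_j$, let $G$ be a quadratic polynomial with $G(t_j)=G_j$ and $h_{j-1}'(t_j)=0<h_{j-1}''(t_j)$. By (3.2), this implies
$$h_j'(t_j)=-\omega_j. \tag{5.5}$$
At an interior knot, one of $P^\pm$ consists of the pieces $h_{j-1}$ and $h_j$. By linear independence, $G'(t_j)$ can also be chosen to give the other function a nonzero derivative of the required sign. At the knots $0$ and $1$, the two functions are positive multiples of $h_{j-1}$ and $h_j$, so no further choice is needed. Hence $(P^+)'<0<(P^-)'$ in punctured neighborhoods of the knots in $[0,1]$.

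Shrink these neighborhoods. By (5.4), $P^+$ and $P^-$ extend smoothly across each remaining gap, with negative and positive derivative respectively. Extend $G$ smoothly to $\mathbb R$ in any way. On each gap, add the unique combination of $Z^+(t)$ and $Z^-(t)$ that makes $G^TZ^\pm$ equal to the chosen extensions. This correction is smooth and vanishes near the knots, so the resulting $G$ satisfies (3.3) and (i). □

**Theorem 5.3.** *Let $n\ge4$ and $a,b>0$. There are $f\in C^\infty(\mathbb R^n)$ and $x_1$, satisfying Assumption 1.1, for which Algorithm 2.1 with (F) never restarts, has $\inf_k\|g_k\|>0$, and satisfies*
$$f(x_{k+1})\le f(x_k)+\alpha_kg_k^Td_k\qquad\text{for all }k. \tag{5.6}$$
*In particular, PRP\* and HS\* with (F) can fail for every $c>1$.*

*Proof.* As before, it suffices to take $n=4$. Apply Lemma 3.1 to the data of Lemma 5.2. Define $f$ by (4.6), now with a compactly supported $\chi$ equal to 1 for $\|x\|\le2$.

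By Lemma 5.2(i), (3.3) and the $C^2$ convergence in Lemma 3.1, $x_{k+1}$ is the first local minimizer on the $k$th ray for large $k$. No restart occurs for large $k$. By (5.5), as $k\to\infty$ with $k\equiv i$,
$$\frac{f(x_k)-f(x_{k+1})}{-\alpha_kg_k^Td_k}\to\frac{M_i-M_{i+1}}{\omega_i(t_{i+1}-t_i)}>1.$$

It remains to supply the first step. Fix $0<\varrho<1/4$ with $h_{-1}''>0$ on $[-3\varrho,3\varrho]$, and apply Remark 3.2 with a large $k\equiv-1$. Here $v_k$ points towards decreasing $t$ and $1-r_k<0$, so $\hat v$ points towards increasing $t$. Let $\hat x$ be the point of the $k$th line with $t=-2\varrho$. Then $f$ has negative derivative along the segment from $\hat x$ up to, but excluding, the local minimizer $x_{k+1}$. The ball of radius $\varrho$ about $\hat x$ misses all subsequent segments of the run.

Let $\psi$ be a smooth, radially nonincreasing cutoff supported in this ball and equal to 1 near $\hat x$. Replace $f$ by
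$$(1-\psi)f+\psi\ell,\qquad \ell(x)=B+\hat g^T(x-\hat x),$$
with $B$ so large that $\ell>f$ on the ball. Along the first segment, before $x_{k+1}$, the new derivative is
$$(1-\psi)f'+\psi\ell'+\psi'(\ell-f)<0.$$
Thus (F) returns $x_{k+1}$. Increasing $B$ gives (5.6) for this step as well. □

**Corollary 5.4.** *Fix any admissible parameters in (1.2), and let $n\ge4$.*

*(i) If $c>1$, then PRP\* and HS\* have a run with steps satisfying (1.2) and $\inf_k\|g_k\|>0$, on a smooth function satisfying Assumption 1.1.*

*(ii) If $c\ge1/\sigma_2$, then HS\* can produce the zero direction at a nonstationary point of such a function.*

*Hence the range (1.3) cannot be enlarged by any value other than $c=1$.*

*Proof.* (i) Relation (5.6) and $g_{k+1}^Td_k=0$ imply (1.2).

(ii) It suffices to use one variable. Take a smooth $f$, quadratic and coercive outside a compact interval, with $f'(0)=-1$, $f'(1)=\sigma_2$ and $f(1)\le f(0)-1$. The step from $0$ to $1$ satisfies (1.2). Since $r_1=-1/\sigma_2$, there is no restart. Then $\beta_1^{HS}=\sigma_2$ and $d_2=0$. □

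## 6 Conclusion

For objectives with a Lipschitz gradient and a bounded level set in at least four variables, the largest restart constant that guarantees convergence of PRP\* and HS\* is $\sqrt2$ under minimization along the search ray. Under the first local minimizer rule it is 1. For the more general acceptance test $-a\le r_k\le1+b$ with $a>0$, the respective conditions are $(1+a)b\le1$ and $b\le0$. No choice of the parameters in (1.2) permits a constant above 1.

The convergence results hold in every dimension, but we have not determined the critical constants for $n=2$ and $n=3$. The counterexamples use specially chosen starting points and do not indicate how often failure occurs.
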